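# Convergence of Stratified Federated Learning: A Short Proof and a Sharper Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tang and Wong proposed FedSS, a federated learning algorithm that uses stratified sampling to cope with time-varying client availability. Their main theorem bounds its optimality gap for smooth and strongly convex losses. Their proof follows a virtual average of the local models and rests on five lemmas, three of which are imported from the analysis of FedAvg. In this work, we give a self-contained proof with two short lemmas. It follows the distance from each local model to the optimum, and needs neither the virtual average nor the variance formula of stratified sampling. The resulting bound is sharper: its constant is linear rather than quadratic in the number of local steps, and client availability may be arbitrarily correlated within a round. One coefficient in the published statement contains an extra smoothness factor. We show by an example that this factor makes the statement false when it is very small. Our bound implies the corrected statement for all parameters, and the printed statement whenever the smoothness constant is at least 3/4.**

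***Index Terms*—Federated learning, stratified sampling, convergence analysis**

## I. Introduction

In federated learning (FL) [1], a server repeatedly asks a sample of clients to improve a model by stochastic gradient descent (SGD) and then averages the results. If some groups of clients are available more often than others, this average is biased. Tang and Wong in [2] removed the bias with the FedSS algorithm, which samples each group separately and weights it by its size. Their main result [2, Theorem 1] is an explicit $O(1/T)$ bound on the optimality gap after $T$ training rounds.

The usual proofs of such bounds follow the average of all local models, a virtual sequence that the server never computes. Stich in [3] used this sequence to analyze local SGD. Li *et al.* in [4] treated heterogeneous data and client sampling, and the proof in [2] adapts their argument. Khaled *et al.* in [5] and Qu *et al.* in [6] refined the one-step estimate for the virtual sequence, and Wang *et al.* in [7, Section 6.1] gave a streamlined exposition. In this approach, distances are measured at the average while gradients are evaluated at the local models, and the mismatch has to be controlled. Client sampling then requires a separate variance estimate.

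The work closest to ours takes another route. Rahimi and Kalogerias in [8], [9] analyzed each client separately and applied Jensen's inequality at aggregation. They obtained an $O(1/\sqrt T)$ rate for projected federated averaging (FedAvg) with convex losses. We adopt this outline. We also compare losses with their values at the start of a round, an idea that goes back to the analysis of incremental methods by Nedić and Bertsekas in [10]. However, these results do not yield the theorem in [2]. In particular, applying Jensen's inequality to the entire update discards the averaging of the gradient noise, which that theorem retains.

In this work, we address two questions:

- Can the guarantee of FedSS be proved, with its constants, without the virtual average and the sampling variance?
- For which parameters does the published inequality hold?

For the first question, we apply Jensen's inequality only to the noise-free part of each step and compute the contribution of the noise exactly. For the second, we examine a quadratic example. Our contributions are as follows:

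- We prove the guarantee from two short lemmas and a one-line induction. No result of [2] or [4] is invoked.
- The proof replaces the quadratic dependence on the number of local steps by a linear one. It uses only the probability that each individual client is sampled.
- The coefficient printed as $8\beta$ in [2, eqn. (17)], where $\beta$ is the smoothness constant, should be $8$ according to the lemmas of [2]. We prove the statement with $8$ for all parameters. We also give a condition under which the printed version holds, and show that this condition cannot be dropped.

Section II gives the model, and Section III the notation for the analysis. Section IV contains the convergence result, and Section V the example. Section VI concludes.

## II. System Model

The set $\mathcal N$ of $N$ clients is partitioned into groups $\mathcal N_1,\dots,\mathcal N_K$ of sizes $N_1,\dots,N_K$. Client $n$ has a differentiable loss $f_n:\mathbb R^d\to\mathbb R$, and a mini-batch $\xi$ gives it a stochastic gradient $\nabla f_n(\cdot\,;\xi)$. As in the analysis of [2], all local datasets have the same size.

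### A. FedSS with Time-Varying Client Availability

Training starts from a fixed model $\boldsymbol\omega_0$ and lasts $T$ rounds. In round $t$, there are $A_t^k$ available clients in group $k$, and all members of the group are equally likely to be among them. The server draws $S^k$ of these clients uniformly, where $1\le S^k\le A_t^k$. Let $\mathcal S_t$ be the set of all clients drawn. A client of group $k$ lies in $\mathcal S_t$ with probability $(A_t^k/N_k)(S^k/A_t^k)=S^k/N_k$.

Each sampled client starts from $\boldsymbol\omega_{t-1}$ and takes $\tau\triangleq EM$ SGD steps, namely $E$ epochs of $M$ mini-batches. The new global model $\boldsymbol\omega_t$ is the combination of the resulting local models with weights

$$p_n\triangleq\frac{N_k}{NS^k}\,\mathbf 1\{n\in\mathcal S_t\},\qquad n\in\mathcal N_k. \tag{1}$$

### B. Performance Metric

Let $F\triangleq\frac1N\sum_n f_n$, and let $\boldsymbol\omega^\star$ be its minimizer. Following [2], we call $\mathbb E[F(\boldsymbol\omega_T)]-F(\boldsymbol\omega^\star)$ the *precision*. The heterogeneity of the data is measured by

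$$\Gamma\triangleq F(\boldsymbol\omega^\star)-\frac1N\sum_n f_n^\star\ \ge 0,\qquad f_n^\star\triangleq\min f_n .$$

## III. Equivalent Scheme and Aggregation Weights

### A. Equivalent Scheme and Notations

As in [2], [4], we let every client train in every round. This does not change $\boldsymbol\omega_t$, because unsampled clients have weight zero. Let $\boldsymbol v_i^n$ be the model of client $n$ after $i$ steps, with $\boldsymbol v_0^n=\boldsymbol\omega_0$. For $0\le i<T\tau$, we write

$$\boldsymbol h_i^n\triangleq\nabla f_n(\boldsymbol v_i^n;\xi_i^n),\qquad \boldsymbol g_i^n\triangleq\nabla f_n(\boldsymbol v_i^n),\qquad \boldsymbol e_i^n\triangleq\boldsymbol h_i^n-\boldsymbol g_i^n .$$

With step sizes $\eta_i$, the models evolve as

$$\boldsymbol v_{i+1}^n=\begin{cases}\boldsymbol v_i^n-\eta_i\boldsymbol h_i^n, & \tau\nmid i+1,\\[2pt] \sum_{m}p_m(\boldsymbol v_i^m-\eta_i\boldsymbol h_i^m)=\boldsymbol\omega_t, & i+1=t\tau .\end{cases} \tag{2}$$

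Let $\mathcal H_i$ be the history that determines the models $\boldsymbol v_i^n$. It consists of the mini-batches $\xi_j^n$ with $j<i$ and the sets $\mathcal S_t$ with $t\tau\le i$. Randomness is drawn afresh, in the following sense.

- **(R1)** Given $\mathcal H_i$, the mini-batches $\xi_i^n$, $n\in\mathcal N$, are independent, and $\mathbb E[\boldsymbol e_i^n\mid\mathcal H_i]=\boldsymbol 0$.
- **(R2)** If $i+1=t\tau$, then given $\mathcal H_i$, the set $\mathcal S_t$ is independent of $(\xi_i^n)_{n\in\mathcal N}$ and contains each $n\in\mathcal N_k$ with probability $S^k/N_k$.

These are the conventions of the analysis in [2], which uses (R1) in its Appendix and (R2) in its Lemma 2. In particular, neither that analysis nor ours models the dependence caused by drawing mini-batches without replacement within an epoch.

### B. Moments of the Weights

Let $q_k\triangleq(N_k/N)^2(1/S^k-1/N_k)\ge0$. The weights in (1) are nonnegative and sum to one. For $i+1=t\tau$ and $n\in\mathcal N_k$, condition (R2) gives

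$$\mathbb E[p_n\mid\mathcal H_i]=\frac1N,\qquad \mathbb E[p_n^2\mid\mathcal H_i]=\frac{N_k}{N^2S^k}=\frac1{N^2}+\frac{q_k}{N_k}. \tag{3}$$

No other property of the distribution of the weights will be needed.

## IV. Convergence Analysis and Comparison

We state the assumptions, bound the progress of one step, and then derive the precision. At the end of the section, we compare the argument with the existing ones.

### A. Assumptions of Loss Function and Datasets

We use the five assumptions of [2], for all clients $n$, groups $k$, and steps $0\le i<T\tau$.

**Assumption 1.** *For all $\boldsymbol x,\boldsymbol y$, $\ f_n(\boldsymbol y)\le f_n(\boldsymbol x)+\langle\nabla f_n(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\frac\beta2\|\boldsymbol y-\boldsymbol x\|^2$.*

**Assumption 2.** *For all $\boldsymbol x,\boldsymbol y$, $\ f_n(\boldsymbol y)\ge f_n(\boldsymbol x)+\langle\nabla f_n(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\frac\mu2\|\boldsymbol y-\boldsymbol x\|^2$, where $\mu>0$.*

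**Assumption 3.** $\mathbb E\|\boldsymbol e_i^n\|^2\le\sigma_n^2$.

**Assumption 4.** $\mathbb E\|\boldsymbol h_i^n\|^2\le R^2$.

**Assumption 5.** *$\mathbb E\sum_{n\in\mathcal N_k}\|\boldsymbol h_i^n-\bar{\boldsymbol h}_i^k\|^2\le(N_k-1)H_k^2$, where a bar with superscript $k$ denotes the mean over $\mathcal N_k$.*

Assumptions 3–5 concern the gradients that the algorithm computes. In [2], they are written at the local models before synchronization, but are applied to these gradients.

We use the step sizes of [2] and two abbreviations:

$$\alpha\triangleq\max\Big\{\frac{8\beta}{\mu}-1,\ \tau\Big\},\quad \eta_i\triangleq\frac{2}{\mu(i+\alpha)},\quad \sigma^2\triangleq\sum_n\frac{\sigma_n^2}{N^2},\quad Q\triangleq\sum_kq_kH_k^2 .$$

Since $\beta\ge\mu$, we have $\alpha\ge7\beta/\mu$ and hence $\beta\eta_i\le1$. Since $\alpha\ge\tau$, we have $\eta_j\le2\eta_i$ whenever $0\le i-j\le\tau$. Moreover, (R1) and Assumption 4 give

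$$\mathbb E\|\boldsymbol g_i^n\|^2+\mathbb E\|\boldsymbol e_i^n\|^2=\mathbb E\|\boldsymbol h_i^n\|^2\le R^2 . \tag{4}$$

### B. Progress of One Step

Let $\boldsymbol u_i^n\triangleq\boldsymbol v_i^n-\eta_i\boldsymbol g_i^n-\boldsymbol\omega^\star$ be the error of client $n$ after a noise-free step. The mean squared errors before and after this step are

$$\Delta_i\triangleq\frac1N\sum_n\mathbb E\|\boldsymbol v_i^n-\boldsymbol\omega^\star\|^2,\qquad U_i\triangleq\frac1N\sum_n\mathbb E\|\boldsymbol u_i^n\|^2 .$$

All clients hold the same model at the end of a round, so $\Delta_{t\tau}=\mathbb E\|\boldsymbol\omega_t-\boldsymbol\omega^\star\|^2$.

**Lemma 1** (Noise-Free Step)**.** *Under Assumptions 1, 2, and 4,*

$$U_i\le(1-\mu\eta_i)\Delta_i+\eta_i^2\big(2\beta\Gamma+4(\tau-1)R^2\big).$$

*Proof.* Take $\boldsymbol x=\boldsymbol v_i^n$. Assumption 2 with $\boldsymbol y=\boldsymbol\omega^\star$ and Assumption 1 with $\boldsymbol y=\boldsymbol v_i^n-\boldsymbol g_i^n/\beta$ give

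$$\langle\boldsymbol g_i^n,\boldsymbol v_i^n-\boldsymbol\omega^\star\rangle\ge f_n(\boldsymbol v_i^n)-f_n(\boldsymbol\omega^\star)+\frac\mu2\|\boldsymbol v_i^n-\boldsymbol\omega^\star\|^2,\qquad \|\boldsymbol g_i^n\|^2\le2\beta\big(f_n(\boldsymbol v_i^n)-f_n^\star\big).$$

Let $\delta\triangleq\frac1N\sum_n\mathbb E f_n(\boldsymbol v_i^n)-F(\boldsymbol\omega^\star)$. Expanding $\|\boldsymbol u_i^n\|^2$ and averaging, we obtain

$$U_i\le(1-\mu\eta_i)\Delta_i-2\eta_i\delta+2\beta\eta_i^2(\delta+\Gamma). \tag{5}$$

It remains to bound $\delta$ from below. At step $i_0=\tau\lfloor i/\tau\rfloor$, all clients hold a common model $\boldsymbol z$, and $\boldsymbol v_i^n=\boldsymbol z-\sum_{j=i_0}^{i-1}\eta_j\boldsymbol h_j^n$. This sum has at most $\tau-1$ terms. By convexity, the Cauchy–Schwarz inequality, and (4),

$$\mathbb E f_n(\boldsymbol v_i^n)-\mathbb E f_n(\boldsymbol z)\ge-\sum_{j=i_0}^{i-1}\eta_j\,\mathbb E\langle\boldsymbol g_{i_0}^n,\boldsymbol h_j^n\rangle\ge-2\eta_i(\tau-1)R^2 . \tag{6}$$

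Averaging over $n$ and using $F(\boldsymbol z)\ge F(\boldsymbol\omega^\star)$ gives $\delta\ge-2\eta_i(\tau-1)R^2$. Since $0\le1-\beta\eta_i\le1$, the terms of (5) that contain $\delta$ sum to $-2\eta_i(1-\beta\eta_i)\delta\le4\eta_i^2(\tau-1)R^2$. □

**Lemma 2** (Noise and Aggregation)**.** *Under Assumptions 3–5,*

$$\Delta_{i+1}\le U_i+\eta_i^2\max\{(\tau-1)R^2,\ \sigma^2+Q\}.$$

*Proof.* Let $s_n^2\triangleq\mathbb E\|\boldsymbol e_i^n\|^2$. If $\tau\nmid i+1$, then $\tau\ge2$ and $\boldsymbol v_{i+1}^n-\boldsymbol\omega^\star=\boldsymbol u_i^n-\eta_i\boldsymbol e_i^n$. By (R1) and (4), $\Delta_{i+1}=U_i+\eta_i^2\sum_ns_n^2/N\le U_i+\eta_i^2R^2$, which suffices.

Otherwise, every client has the error $\sum_np_n(\boldsymbol u_i^n-\eta_i\boldsymbol e_i^n)$. Given $\mathcal H_i$, the vectors $\boldsymbol u_i^n$ are fixed, while the noises are centered and independent of one another and of the weights. Every cross term that contains a noise therefore has mean zero. By Jensen's inequality and (3),

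$$\begin{aligned}\Delta_{i+1}&=\mathbb E\Big\|\sum_np_n\boldsymbol u_i^n\Big\|^2+\eta_i^2\sum_n\mathbb E\big[p_n^2\|\boldsymbol e_i^n\|^2\big]\\ &\le U_i+\eta_i^2\Big(\sum_n\frac{s_n^2}{N^2}+\sum_k\frac{q_k}{N_k}\sum_{n\in\mathcal N_k}s_n^2\Big).\end{aligned} \tag{7}$$

The first sum in the parentheses is at most $\sigma^2$. For the second, note that $\boldsymbol e_i^n-\bar{\boldsymbol e}_i^k$ equals $\boldsymbol h_i^n-\bar{\boldsymbol h}_i^k$ minus its conditional mean. Hence Assumption 5 and (R1) give

$$(N_k-1)H_k^2\ge\mathbb E\sum_{n\in\mathcal N_k}\|\boldsymbol e_i^n-\bar{\boldsymbol e}_i^k\|^2=\frac{N_k-1}{N_k}\sum_{n\in\mathcal N_k}s_n^2 .$$

Since $q_k=0$ when $N_k=1$, the second sum is at most $Q$. □

### C. Precision and Client Allocation

**Theorem 1** (Precision)**.** *Under Assumptions 1–5, FedSS with the step sizes above satisfies*

$$\mathbb E[F(\boldsymbol\omega_T)]-F(\boldsymbol\omega^\star)\le\frac{2\beta}{\alpha+T\tau}\left(\frac{C}{\mu^2}+\frac{2\beta\|\boldsymbol\omega_0-\boldsymbol\omega^\star\|^2}{\mu}\right), \tag{8}$$

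*where*

$$C\triangleq\sigma^2+2\beta\Gamma+6(\tau-1)R^2+Q. \tag{9}$$

The theorem follows by solving the recursion given by Lemmas 1 and 2, which we do in the Appendix.

The main theorem of [2] is inequality (8) with $C$ replaced by

$$C^{\rm SS}(\lambda)\triangleq\sigma^2+6\beta\Gamma+\lambda(\tau-1)^2R^2+4\tau^2Q. \tag{10}$$

It is printed with $\lambda=8\beta$. However, this coefficient arises as the product of a factor $2$ in [2, Lemma 4] and a factor $4$ in [2, Lemma 6]. The derivation thus gives $\lambda=8$, which is also the value in [4].

**Corollary 1** (Theorem of Tang and Wong)**.** *Under Assumptions 1–5, inequality (8) holds with $C^{\rm SS}(8)$ in place of $C$. It also holds with $C^{\rm SS}(8\beta)$ if $\tau=1$ or $\beta(\tau-1)\ge3/4$, and hence for every $\tau$ if $\beta\ge3/4$.*

*Proof.* If $\tau=1$ or $\lambda(\tau-1)\ge6$, each term of (9) is at most the corresponding term of (10). □

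**Remark 1** (Client Allocation)**.** Both (9) and (10) depend on the numbers $S^k$ only through $Q$. The allocation $S^k\propto N_kH_k$ of [2, Proposition 1], which minimizes $Q$ over positive real allocations with a fixed total, therefore minimizes our bound as well.

**Remark 2** (Correlated Availability)**.** The variance formula used in [2, Lemma 3] presupposes a uniformly random subset of each group, drawn independently across groups. Equal availability probabilities alone do not imply this. Our proof uses only (3), so the availabilities of different clients in a round may be arbitrarily correlated.

### D. Comparison with Existing Proofs

Table I shows what becomes of each ingredient of the proof in [2].

**TABLE I. Ingredients of the two proofs.**

| Proof in [2], following [4] | This work |
|---|---|
| Descent inequality for the virtual average (Lemma 4, proof deferred to [4]) | Ordinary gradient step for one function, in (5) |
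| Mean squared divergence of the local models (Lemma 6, proof deferred to [4]) | One tangent inequality, in (6) |
| Sampling error of the models over a whole round (Lemma 3, using a cited variance formula) | Not needed |
| Unbiasedness and gradient variance (Lemmas 2 and 5) | Two moments of an indicator and the noise of one step, in (3) and Lemma 2 |

The saving has two sources. First, each distance is measured at the point where the gradient is evaluated, so no perturbed descent inequality is needed. Such an inequality remains necessary in the streamlined arguments of [5]–[7]. Second, aggregation is a convex combination with mean weights $1/N$, so it cannot increase the mean squared error. The distance between the sampled average and the population average never has to be estimated.

Relative to [8], [9], the main additional step is the separation of the noise in (7). Together with the use of $\Gamma$ in (5), which we take from [4], it recovers the constants of [2] even for $\tau=1$, where no term in $R$ is allowed. The longer analyses in [5], [6] do have an advantage: they establish a linear speedup in the number of clients. Neither [2, Theorem 1] nor our theorem asserts this.

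## V. Evaluation of the Printed Bound

We now show that the condition on $\beta(\tau-1)$ in Corollary 1 is necessary up to the value of the constant. The reason is scaling. Multiplying all losses by $c$ leaves the iterates unchanged and multiplies the precision by $c$, but it multiplies the printed term in $R$ by $c^2$.

**Proposition 1** (Counterexample)**.** *For every $\tau\ge1000$, there is an instance with $\beta\tau=2\cdot10^{-6}$ that satisfies Assumptions 1–5 and violates (8) with $C^{\rm SS}(8\beta)$ in place of $C$.*

*Proof.* Take two groups of two clients, all available, with $S^1=S^2=1$. Let $d=T=M=1$, $E=\tau$, $\omega_0=0$, and $c=10^{-6}/\tau$. The clients use exact gradients of the losses

$$f_n(x)=\tfrac c2(x-2)^2\quad(n\in\mathcal N_1),\qquad f_n(x)=c(x+1)^2\quad(n\in\mathcal N_2).$$

Then $\mu=c$, $\beta=2c$, $\alpha=\tau$, and $\sigma_n=H_k=0$. Since $F(x)=\frac{3c}4x^2+\frac{3c}2$, we have $\omega^\star=\omega_0$ and $\Gamma=3c/2$.

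Step $i$ multiplies $x-2$ by $1-2/(i+\tau)$ in the first group, and $x+1$ by $1-4/(i+\tau)$ in the second. Thus all models stay in $[-1,2]$, and we may take $R=6c$. Because

$$\prod_{i=0}^{\tau-1}\Big(1-\frac2{i+\tau}\Big)=\frac{\tau-2}{4\tau-2}<\frac14,$$

the first group ends above $3/2$. The second ends above $-1$. Hence $\omega_1>1/4$, and the precision exceeds $3c/64>0.046c$. In contrast, the printed bound equals

$$\frac{2c}{\tau}\big(18+576c(\tau-1)^2\big)\le c\Big(\frac{36}\tau+1152c\tau\Big)<0.038c .\qquad\square$$

## VI. Conclusion

We proved the precision guarantee of FedSS by following the local models instead of their average. The proof needs two short lemmas, gives a smaller constant, and allows correlated availability within a round. It establishes the theorem of Tang and Wong for all parameters once one coefficient is corrected, and an example shows that a correction is necessary. A natural next question is whether an equally short argument can give a linear speedup in the number of sampled clients.

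## Appendix

We prove Theorem 1. The induction is the standard one for SGD with diminishing step sizes, also used in [2], [4].

*Bound of $\Delta_i$:* Let $C_0\triangleq\sigma^2+2\beta\Gamma+5(\tau-1)R^2+Q$ and $V\triangleq\alpha\Delta_0+4C_0/\mu^2$. Lemmas 1 and 2 give

$$\Delta_{i+1}\le(1-\mu\eta_i)\Delta_i+\eta_i^2C_0 .$$

We claim that $\Delta_i\le V/(i+\alpha)$. This is clear for $i=0$. If it holds for $i$, then with $a=i+\alpha\ge7$,

$$\Delta_{i+1}\le\Big(1-\frac2a\Big)\frac Va+\frac V{a^2}=\frac{(a-1)V}{a^2}\le\frac V{a+1}.$$

*Bound of the precision:* By Assumption 1 and $\nabla F(\boldsymbol\omega^\star)=\boldsymbol 0$,

$$\mathbb E[F(\boldsymbol\omega_T)]-F(\boldsymbol\omega^\star)\le\frac\beta2\Delta_{T\tau}\le\frac{2\beta}{\alpha+T\tau}\Big(\frac{C_0}{\mu^2}+\frac{\alpha\Delta_0}4\Big). \tag{11}$$

Strong convexity and (4) give $\mu\|\boldsymbol\omega_0-\boldsymbol\omega^\star\|\le\|\nabla F(\boldsymbol\omega_0)\|\le R$, so $\Delta_0\le R^2/\mu^2$. Since $\alpha\le8\beta/\mu+\tau-1$,

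$$\frac{\alpha\Delta_0}4\le\frac{2\beta\Delta_0}\mu+\frac{(\tau-1)R^2}{\mu^2}.$$

Substituting this into (11) and using $C=C_0+(\tau-1)R^2$ gives (8). □
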